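\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[most]{tcolorbox}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Optimal Generalization of Graph Semi-Supervised Learning on Data Manifolds without Bandlimited Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

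\begin{abstract}
We study semi-supervised classification with a graph neural network (GNN) on a geometric graph built from $n$ samples of a $d$-dimensional manifold. Netto, Wang and Ruiz bounded the gap between test and training risk by a term of order $n^{-1/(d+4)}$, plus a loss term and a constant set by the filter bandwidth. We prove that, when a fixed fraction of the nodes is labeled, the gap is $\cO(\sqrt{\log(2/\delta)/n})$ with probability $1-\delta$, in every dimension. The bound holds simultaneously for all GNNs of a given depth and width with bounded Lipschitz frequency responses. It needs no limit on bandwidth or filter order, and it allows ReLU activations and arbitrary labels. A lower bound for empirical risk minimizers shows that the rate is optimal under uniform splits. On arbitrary graphs with inputs of bounded Dirichlet energy, the optimal uniform rate is $\sqrt{\log n/n}$. Finally, on manifolds the gap is polynomially smaller than $n^{-1/2}$ if the training loss vanishes, or if the class boundaries are regular and the training set is stratified along the graph.
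\end{abstract}

\section{Introduction}

Many high-dimensional datasets lie near a manifold of much lower dimension. A graph neural network (GNN) can use this structure. The $n$ data points become the nodes of a geometric graph, $p$ of them are labeled, and the network predicts the other $q=n-p$ labels. Netto, Wang and Ruiz \cite{netto} analyzed this pipeline. For $p>q$ and filters that vanish above a frequency $c$, they bound the difference between test and training risk, with probability $1-\delta$, by
\begin{equation}\label{eq:old}
\cO\bigg(\frac1{i_c}+\Big(\frac{\log(1/\delta)}{n}\Big)^{1/(d+4)}+\frac{p-q}{pq}\,l\bigg)
\end{equation}
\cite[Thm.~IV.4 and Cor.~IV.7]{netto}. Here $d$ is the dimension of the manifold, $i_c$ is the index of the Laplace--Beltrami eigenvalue at the cutoff, and $l$ is a loss on the manifold.

The exponent in \eqref{eq:old} deteriorates with $d$, and the first term vanishes only as $c\to\infty$. The usual way to reach the rate $n^{-1/2}$ is to count degrees of freedom. That gives a constant which grows with the bandwidth or the filter order, so it fails in the same limit. Without a cutoff, the filters form an infinite-dimensional class and act on a spectrum that widens with $n$. This leaves the following question.

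\begin{center}
\textit{How fast does the generalization gap vanish when the filters of a deep GNN\\ may use the \textbf{entire spectrum} of the graph?}
\end{center}

We show that the answer is $n^{-1/2}$. The proof does not compare the GNN with a limiting network on the manifold. It rests on a balance between two effects: a Lipschitz filter has about $\lambda$ degrees of freedom below frequency $\lambda$, while a hidden feature has squared norm $\cO(1/\lambda)$ above it. On a general graph these cancel up to a logarithm. On a geometric graph we prove that hidden features decay strictly faster, which removes the logarithm.

\subsection{Contributions}

The rates in this list are for $p=\nu n$ with $\nu\in(0,1)$ fixed.

\textbf{A bound for every graph.} The uniform gap is $\cO(\sqrt{\log n/n})$. The graph enters only through the Dirichlet energy of the input (Theorem~\ref{thm:any}).

\textbf{An optimal bound on data manifolds.} Our main result, Theorem~\ref{thm:main}, replaces all three terms of \eqref{eq:old} by $\cO(\sqrt{\log(2/\delta)/n})$. It drops the bandlimit and the condition $p>q$, and admits ReLU. It also covers training on graphs of increasing size (Corollary~\ref{cor:grow}).

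\textbf{Matching lower bounds.} The rate $n^{-1/2}$ cannot be improved for empirical risk minimizers, and the logarithm cannot be removed on general graphs (Propositions~\ref{prop:lower} and~\ref{prop:log}).

\textbf{Faster rates.} For bounded losses, the gap is $\cO(n^{-1/2-\gamma})$ with $\gamma>0$ for networks with zero training loss. If the class boundaries are regular, a training set selected without seeing any label gives such a rate for all networks (Corollary~\ref{cor:fast}).

\section{Related work}

\noindent\textbf{Generalization through manifold limits.} The closest work is \cite{netto}, whose problem we adopt. It builds on the convergence of GNNs to manifold neural networks, which also gives the exponent $1/(d+4)$ for the gap between independently sampled graphs \cite{wang}. Keriven and Viegas \cite{keriven} develop that inductive setting further. They obtain estimation errors of order $\sqrt{\log n/n}$ for parametric GNNs on dense latent-position graphs, while the rate they list for manifold networks depends on $d$. Our results concern the gap within one graph.

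\noindent\textbf{Transductive generalization.} El-Yaniv and Pechyony \cite{elyaniv} reduce this gap to a Rademacher complexity, which was estimated for GNNs in \cite{esser}. Tang and Liu \cite{tang} obtain the scaling $(1/p+1/q)\sqrt n$ for finitely parametrized GNNs trained by stochastic gradient descent. Martirosyan et al.\ \cite{martirosyan} treat polynomial filters, with bounds depending on the basis, order and coefficient norms. For nonlinear networks their complexity bound scales as $\|X\|_F/\sqrt n$, which does not decay for inputs of unit size per node. Chen et al.\ \cite{chen} prove risk bounds for linear propagation followed by a ReLU readout, under a bound on the receptive field. None of these results is uniform over Lipschitz filters of unrestricted order and bandwidth.

\noindent\textbf{Chaining and regularity.} That GNN layers contract Dirichlet energy is known from the study of oversmoothing \cite{cai}. We combine this fact with the entropy of Lipschitz functions \cite{kt} and with generic chaining, as used for ellipsoids by Talagrand \cite{talagrand}. In Euclidean space, Bourdaud and Meyer \cite{bm} showed that the absolute value preserves some smoothness above order one. Lemma~\ref{lem:comp} is a result of this kind on graphs. Its proof uses a higher integrability estimate of Meyers type \cite{meyers}, which we derive from the projection identity of Kerzman and Stein \cite{ks} and interpolation maps in the spirit of \cite{bik}. The convex case uses the idea behind Kato's inequality. For other regularity estimates on point clouds see \cite{calder}. Variance reduction by stratification is classical \cite{haber}.

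\section{Background}

\subsection{Graph signals and geometric graphs}

Let $G$ have nodes $\cV=\{1,\dots,n\}$, $n\ge2$, symmetric weights $w_{ij}\ge0$, and Laplacian $(Lf)_i=\sum_jw_{ij}(f_i-f_j)$. For a scalar or vector-valued signal $f$, put $\|f\|_r=(\frac1n\sum_i|f_i|^r)^{1/r}$, where $|\cdot|$ is the Euclidean norm. We write $\|f\|=\|f\|_2$ and use the corresponding inner product. The Dirichlet energy and the energy norm are
\[
\cE(f)=\langle f,Lf\rangle=\frac1{2n}\sum_{i,j}w_{ij}|f_i-f_j|^2,\qquad \|f\|_\cE^2=\|f\|^2+\cE(f).
\]
The geometric graph on points $u_1,\dots,u_n$ of a $d$-dimensional manifold $\cM\subset\R^F$ has weights
\begin{equation}\label{eq:weights}
w_{ij}=\frac1{n\sigma^{d+2}}\exp\Big(-\frac{|u_i-u_j|^2}{2\sigma^2}\Big).
\end{equation}
This is the graph of \cite{netto}, scaled so that under uniform sampling $L$ approximates a multiple of the Laplace--Beltrami operator. The diagonal weights do not affect $L$.

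\subsection{Graph neural networks}

Let $\Pi_\lambda$ be the eigenprojections of $L$. A matrix-valued frequency response $H$ acts by $H(L)f=\sum_\lambda\Pi_\lambda fH(\lambda)$. By orthogonality,
\begin{equation}\label{eq:mult}
\|H(\lambda)\|_{\rm op}\le g(\lambda)\ \text{ for all }\lambda\quad\Longrightarrow\quad\|H(L)f\|\le\|g(L)f\|.
\end{equation}
A GNN with $\mathscr L$ layers maps $X_0=X$ to $\Phi_\cW=X_{\mathscr L}$ through
\[
X_\ell=\rho_\ell\big(H_\ell(L)X_{\ell-1}\big),\qquad H_\ell:[0,\infty)\to\R^{F_{\ell-1}\times F_\ell}.
\]
The activations $\rho_\ell$ are fixed and act entrywise, and $\cW=(H_1,\dots,H_{\mathscr L})$ is learned. The responses $\sum_{k<K}\lambda^kW_{\ell k}$ and $\sum_{k<K}e^{-k\lambda}W_{\ell k}$ used in \cite{netto} are special cases. Let $P=\sum_\ell F_{\ell-1}F_\ell$ be the number of scalar filters. It does not depend on $K$.

\subsection{Graph semi-supervised learning}\label{sec:split}

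Given labels $y_i$ and a loss $\tilde l$, let $l_\cW\in\R^n$ have entries $\tilde l(y_i,[\Phi_\cW]_i)$. Let $R_{\mathcal S}(\cW)$ be their average over $\mathcal S\subset\cV$.\footnote{This is the usual normalization, and the one in the loss assumption in the appendix of \cite{netto}. Their proof of Theorem IV.4 instead divides the Euclidean norm of the whole residual vector by the set size. With that normalization both risks tend to zero for every bounded predictor.} For a training set $\cT$ of size $p$ and $q=n-p$, define
\[
Z(f)=\frac1q\sum_{i\notin\cT}f_i-\frac1p\sum_{i\in\cT}f_i,\qquad
GA(\Phi_\cW)=|Z(l_\cW)|,\qquad \tau=\Big(\frac1p+\frac1q\Big)\sqrt n.
\]
With $\nu=p/n$ we have $\tau=n^{-1/2}/(\nu(1-\nu))$.

In a \emph{uniform split}, $\cT$ is a uniformly random $p$-subset of $\cV$. More generally, let $\cB$ be a partition of $\cV$ into blocks $B$ with $\nu|B|$ an integer. Given the data and $\cB$, a \emph{block split} draws a uniformly random $\nu|B|$-subset from each block, independently. A single block gives the uniform split. Let $\bar f$ replace $f$ by its mean on each block, and set
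\[
|f|_\cB=\|f-\bar f\|\le\|f\|,\qquad v_\cW=|l_\cW|_\cB .
\]
For the uniform split, $v_\cW$ is the standard deviation of the node losses.

\section{Generalization of graph semi-supervised learning}

\begin{tcolorbox}[title=Setup,colframe=cyan!30,colback=cyan!5,coltitle=black,fonttitle=\bfseries]
\begin{itemize}
\item $\cM\subset\R^F$ is a smooth, compact, connected submanifold of dimension $d\ge1$, without boundary.
\item The points $u_i$ are i.i.d.\ from a law $\mu$ with a positive Lipschitz density, for instance the uniform law.
\item The weights are \eqref{eq:weights}, the input $X$ has rows $u_i$, and the labels are arbitrary.
\item The kernel width satisfies $\sigma\le1$ and $n\sigma^{d+2}\ge C_*\log(n/\delta)$, where $\delta\in(0,1)$ and $C_*=C_*(\cM,\mu)$ is sufficiently large.
\item The training set is drawn by a uniform split or by any other block split.
\end{itemize}
\end{tcolorbox}

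The condition on $\sigma$ includes the usual range of pointwise consistency of $L$ \cite{hein}. In particular it includes the choice $\sigma\asymp n^{-1/(d+4)}$ that corresponds to \eqref{eq:old}.

\subsection{Generalization bounds}

\begin{assumption}\label{as:filter}
For a fixed $A\ge1$ and all $\ell,\lambda,\lambda'$, we have $\|H_\ell(\lambda)\|_{\rm op}\le1$ and $\|H_\ell(\lambda)-H_\ell(\lambda')\|_{\rm op}\le A|\lambda-\lambda'|$. We call such $\cW$ \emph{admissible}.
\end{assumption}

\begin{assumption}\label{as:lip}
Each $\rho_\ell$ is $1$-Lipschitz with $\rho_\ell(0)=0$. Each $\tilde l(y,\cdot)$ is $1$-Lipschitz with $|\tilde l(y,0)|\le1$.
\end{assumption}

\begin{assumption}\label{as:act}
Each $\rho_\ell$ is convex or has a Lipschitz derivative.
\end{assumption}

Assumption~\ref{as:filter} is \cite[Assumption IV.1]{netto} with the Lipschitz constant made explicit. Proposition~\ref{prop:free} treats the case where no such constant is given. It suffices to check the assumption on the spectrum of $L$, since responses can be interpolated linearly. The unit constants are normalizations. Filters of norm at most $b\ge1$ are covered by passing to $H_\ell/b$, $b^{-\ell}\rho_\ell(b^\ell\,\cdot)$ and $b^{-\mathscr L}\tilde l(y,b^{\mathscr L}\,\cdot)$.

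Filters do not increase $\|\cdot\|_\cE$, by \eqref{eq:mult} applied to $(I+L)^{1/2}f$. Neither do activations, which contract every entry and every difference along an edge. Hence
\begin{equation}\label{eq:energy}
\|X_\ell\|_\cE\le\|X\|_\cE,\qquad v_\cW\le\|l_\cW\|\le1+\|X\|_\cE .
\end{equation}
We measure the content of the hidden features at frequency about $2^k$ and above by
\[
e_k(\cW)=4\sum_{\ell=0}^{\mathscr L-1}\big\|\omega\big(2^{-k}(I+L)\big)X_\ell\big\|,\qquad\omega(x)=\min\{1,x^{3/4}\}.
\]
Let $t_k=C_0\sqrt{AP2^k}+\sqrt{\log(2/\delta)}$, with $C_0$ an absolute constant. Lemma~\ref{lem:chain} shows that with probability at least $1-\delta/2$, for all admissible $\cW$ and all integers $0\le k_0\le k_1$,
\begin{equation}\label{eq:chain}
GA(\Phi_\cW)\le\tau\Big(t_{k_0}v_\cW+2\sum_{k=k_0}^{k_1}t_ke_k(\cW)+\sqrt n\,e_{k_1}(\cW)\Big).
\end{equation}

\begin{theorem}[A generalization bound for every graph]\label{thm:any}
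Fix any graph, input and labels, and let Assumptions~\ref{as:filter}--\ref{as:lip} hold. With probability at least $1-\delta$ over a block split,
\[
\sup_\cW GA(\Phi_\cW)\le C\mathscr L\,(1+\|X\|_\cE)\,\tau\sqrt{AP\log n+\log(2/\delta)},
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
For $x\ge1$,
\[
\sum_{k\ge0}2^k\omega(2^{-k}x)^2=\sum_{2^k\le x}2^k+x^{3/2}\sum_{2^k>x}2^{-k/2}\le6x .
\]
Apply this with $x=1+\lambda$ on each eigenspace. Minkowski's inequality and \eqref{eq:energy} give
\[
\Big(\sum_{k\ge0}2^ke_k(\cW)^2\Big)^{1/2}\le\Sigma:=4\sqrt6\,\mathscr L\|X\|_\cE .
\]
Take $k_0=0$ and $k_1=\lceil\log_2n\rceil$. Then $\sqrt n\,e_{k_1}\le\Sigma$. By Cauchy--Schwarz, $\sum_{k\le k_1}2^{k/2}e_k\le\sqrt{k_1+1}\,\Sigma$ and $\sum_ke_k\le\sqrt2\,\Sigma$. Substitute these bounds and \eqref{eq:energy} into \eqref{eq:chain}.
\end{proof}

The logarithm counts the dyadic frequency bands, since an energy bound allows all of them to contribute equally. On a data manifold their contributions decay geometrically, in every layer.

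\begin{theorem}[An optimal generalization bound]\label{thm:main}
Under \textbf{Setup} and Assumptions~\ref{as:filter}--\ref{as:act}, there are $\kappa\in(0,1)$ and $C$ such that, with probability at least $1-\delta$, every admissible $\cW$ satisfies $v_\cW\le C$ and
\begin{equation}\label{eq:main}
GA(\Phi_\cW)\le C\tau\Big(v_\cW^{\kappa}+v_\cW\sqrt{\log(2/\delta)}\Big).
\end{equation}
In particular, for $p=\nu n$ with $\nu\in(0,1)$ fixed,
\begin{equation}\label{eq:rate}
\sup_\cW GA(\Phi_\cW)=\cO\bigg(\sqrt{\frac{\log(2/\delta)}n}\bigg).
\end{equation}
The exponent $\kappa$ depends only on $\cM$, $\mu$ and $\mathscr L$. The constant $C$ depends only on these, $A$, the widths and the activations.
\end{theorem}

\begin{proof}
Condition on a sample in the event of Lemma~\ref{lem:geom}, which has probability at least $1-\delta/2$. On it $\|X\|_\cE\le C$, so $v_\cW\le C$ by \eqref{eq:energy}.

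Let $f_{[j]}$ be the component of $f$ in the band $2^j\le1+\lambda<2^{j+1}$. Proposition~\ref{prop:reg} gives $s\in(1,5/4]$ such that $\|(X_\ell)_{[j]}\|\le C2^{-js/2}$ for all admissible $\cW$ and all $\ell,j$. Since $s<3/2$,
\[
e_k(\cW)^2\le C\sum_{j\ge0}\min\{1,2^{3(j+1-k)/2}\}\,2^{-js}\le C2^{-ks}.
\]
Now work on the event \eqref{eq:chain}. If $v_\cW=0$, then $l_\cW$ is constant on blocks and the gap is zero. Otherwise let $k_0\ge0$ be the least integer with $2^{-k_0s/2}\le v_\cW$. Minimality, or $v_\cW\le C$ when $k_0=0$, gives $v_\cW\le C2^{-k_0s/2}$. Let $k_1\to\infty$. The series in \eqref{eq:chain} converges geometrically because $s>1$, so
\[
GA(\Phi_\cW)\le C\tau\Big(2^{-k_0(s-1)/2}+2^{-k_0s/2}\sqrt{\log(2/\delta)}\Big).
\]
This implies \eqref{eq:main} with $\kappa=1-1/s$.
\end{proof}

Because the bound is uniform, it applies to the empirical risk minimizer over any admissible subclass. This includes the bandlimited classes of \cite{netto}, with a constant independent of $c$.

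\subsection{Optimality}

The first lower bound holds for each instance separately.

\begin{proposition}[A lower bound for trained networks]\label{prop:lower}
Fix a graph, input, labels and a class of GNNs on which the risks attain their minima. Use the uniform split with $p=\nu n$. Let $\cW^*$ minimize $R_\cT$ and let $\cW^\circ$ be a fixed minimizer of $R_\cV$. There is $c_\nu>0$, depending only on $\nu$, such that
\[
\mathbb P\big(GA(\Phi_{\cW^*})\ge c_\nu v_{\cW^\circ}/\sqrt n\big)\ge c_\nu .
\]
\end{proposition}

\begin{proof}
We have $Z(l_\cW)=\frac nq(R_\cV(\cW)-R_\cT(\cW))$. Hence $Z(l_{\cW^*})\ge Z^\circ:=Z(l_{\cW^\circ})$. Assume $v=v_{\cW^\circ}>0$. The variance formula for sampling without replacement and Lemma~\ref{lem:conc} give
\[
\E Z^\circ=0,\qquad\E(Z^\circ)^2=\frac{n^2v^2}{pq(n-1)}\ge\nu(1-\nu)\tau^2v^2,\qquad\E(Z^\circ)^4\le4\tau^4v^4 .
\]
By H\"older's inequality, $\E(Z^\circ)^2\le(\E|Z^\circ|)^{2/3}(\E(Z^\circ)^4)^{1/3}$. Thus $\E Z^\circ_+=\frac12\E|Z^\circ|\ge\frac14(\nu(1-\nu))^{3/2}\tau v$. Since $\E(Z^\circ_+)^2\le2\tau^2v^2$, the Paley--Zygmund inequality finishes the proof.
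\end{proof}

For example, take a scalar $\tanh$ output, labels in $\{1,4\}$ and $\tilde l(y,z)=|y-z|/4$. Losses in different classes then differ by at least $1/4$. So $v_{\cW^\circ}$ is bounded below whenever both classes hold a fixed fraction of the nodes. The power of $n$ in \eqref{eq:rate} is therefore optimal on every manifold.

\begin{proposition}[The logarithm is needed on general graphs]\label{prop:log}
Let $n=2m$, $p=q=m$, and let $A\in[1,m]$ be an integer. There are a graph and an input with $\|X\|_\cE\le1$ such that, for one linear layer of width one, the loss $\tilde l(y,z)=z_+$ and the uniform split,
\[
\E\sup_\cW GA(\Phi_\cW)\ge\frac14\sqrt{\frac{A\log(m/A)}n}.
\]
\end{proposition}

\begin{proof}
For $j\le m$, join nodes $2j-1$ and $2j$ by an edge of weight $j/(2A)$. Let $\phi_j$ take the values $\sqrt m$ and $-\sqrt m$ on these two nodes and vanish elsewhere. The $\phi_j$ are orthonormal eigenvectors with eigenvalues $j/A$. Put
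\[
\Sigma=\sum_{j=A}^m\frac1j\ge\log\frac mA,\qquad X=\sqrt{\frac A{2\Sigma}}\sum_{j=A}^m\frac{\phi_j}j .
\]
Then $\|X\|_\cE\le1$, because $1+j/A\le2j/A$ in this range.

The values $H(j/A)=\frac12\operatorname{sign}Z(\phi_j)$ define an admissible response. Let $f=H(L)X$. Each edge is cut by the split with probability at least $1/2$, and in that case $|Z(\phi_j)|=2/\sqrt m$. So $\E Z(f)\ge\frac12\sqrt{A\Sigma/n}$. Since $f=f_+-(-f)_+$, one of $H$ and $-H$ has gap at least $Z(f)/2$.
\end{proof}

Thus Theorem~\ref{thm:any} is sharp in $n$, and also in $A$ for $A\le\sqrt n$. On manifolds, \eqref{eq:old} can be improved even without a Lipschitz constant.

\begin{proposition}[Arbitrary bounded filters]\label{prop:free}
Under \textbf{Setup} and Assumption~\ref{as:lip}, let $p=\nu n$. With probability at least $1-\delta$, all GNNs with $\sup_{\ell,\lambda}\|H_\ell(\lambda)\|_{\rm op}\le1$ have $GA(\Phi_\cW)=\cO(\sigma)$.
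\end{proposition}

\begin{proof}
Work on the event of Lemma~\ref{lem:geom}. Inequality \eqref{eq:energy} does not use $A$. By Lemmas~\ref{lem:cells} and~\ref{lem:conc}, replacing $\Phi_\cW$ by its cell averages changes the gap by $\cO(\sigma)$. These averages lie in a ball of bounded radius in a space of dimension $D=\cO(\sigma^{-d})$. This ball has $2^{-k}$-nets of log-cardinality $\cO(D(k+1))$. Telescoping along them as in Lemma~\ref{lem:chain} bounds the remaining gap by $C\tau(\sqrt D+\sqrt{\log(2/\delta)})$, with probability $1-\delta/2$. This is $\cO(\sigma)$ by the condition on $\sigma$.
\end{proof}

The smallest kernel width in \textbf{Setup} gives the rate $(\log(n/\delta)/n)^{1/(d+2)}$ for this larger class.

\subsection{Graphs of increasing size}

In \cite[Cor.~IV.7]{netto} the GNN is trained on growing graphs, under a condition relating graph and manifold gradients at each step. A uniform bound needs no such condition.

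\begin{corollary}[A bound along the whole training run]\label{cor:grow}
Let Assumptions~\ref{as:filter}--\ref{as:act} hold. For $t\ge1$, let $G_{n_t}$ and its split satisfy \textbf{Setup} with $p=\nu n_t$ and confidence parameter $\delta/(t(t+1))$. The graphs may be independent or nested. With probability at least $1-\delta$, for all $t$, every admissible iterate has gap $\cO(\sqrt{\log(2t/\delta)/n_t})$ on $G_{n_t}$.
\end{corollary}

\begin{proof}
Apply \eqref{eq:rate} to each graph and take a union bound.
\end{proof}

\subsection{Beyond the rate $n^{-1/2}$}

The bound \eqref{eq:main} improves when $v_\cW$ is small. This happens when the losses are small, and also when each block consists of nearby nodes.

Choose a maximal set of nodes with mutual Euclidean distances greater than $2\sigma$. Assign every node to a nearest one of these centers, and call the resulting classes \emph{cells}. Let $\nu=p/n$ be a fixed rational with denominator $m$ in lowest terms, so that $m$ divides $n$. Remove fewer than $m$ nodes from each cell to make its size divisible by $m$. The \emph{stratified split} has as its blocks the trimmed cells and the set of all removed nodes. It uses no labels, and each node is selected with probability $\nu$.

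We say the labels have \emph{regular boundaries} if $y_i=\mathcal Y(u_i)$ and, for all $t>0$, the points of $\cM$ within Euclidean distance $t$ of a point with a different value of $\mathcal Y$ have $\mu$-measure at most $C_{\mathcal Y}t$. Classes separated by finitely many compact smooth hypersurfaces have this property.

\begin{corollary}[Faster generalization bounds]\label{cor:fast}
In Theorem~\ref{thm:main}, let $p=\nu n$ and let $\tilde l$ take values in $[0,1]$. Put $\varepsilon=\sqrt{\log(2/\delta)/n}$. Each of the following holds with probability at least $1-\delta$, for all admissible $\cW$.
\begin{enumerate}
\item For any block split, $GA(\Phi_\cW)=\cO\big(\varepsilon R_\cT(\cW)^{\kappa/2}+\varepsilon^{2/(2-\kappa)}\big)$.
\item For the stratified split and regular boundaries, $GA(\Phi_\cW)=\cO(\varepsilon\sigma^{\kappa/2})$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main}, applied with $\delta/2$, gives $GA\le C\varepsilon v_\cW^\kappa$.

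For the first claim, $v_\cW^2\le R_\cV\le R_\cT+GA$. Thus $GA\le C\varepsilon(R_\cT+GA)^{\kappa/2}$. The cases $GA\le R_\cT$ and $GA>R_\cT$ give the two terms.

For the second, let $\hat l_i=\tilde l(y_i,\hat\Phi_i)$, where $\hat\Phi$ averages $\Phi_\cW$ over cells. Lemma~\ref{lem:cells} and \eqref{eq:energy} give $\|l_\cW-\hat l\|\le C\sigma$. The signal $\hat l$ is constant on each cell that contains only one class. Since cells have diameter at most $4\sigma$, nodes of the other cells lie in a fixed set of measure at most $4C_{\mathcal Y}\sigma$. By Chernoff's bound there are at most $Cn\sigma$ such nodes, except with probability $e^{-n\sigma}\le\delta/2$. The removed nodes number at most $Cm\sigma^{-d}\le Cn\sigma^2$. As $\hat l$ takes values in $[0,1]$, we get $|\hat l|_\cB^2\le C\sigma$, and so $v_\cW\le C\sqrt\sigma$.
\end{proof}

At $\sigma=n^{-1/(d+4)}$, the stratified split has gap $\cO(n^{-1/2-\kappa/(2d+8)})$. It therefore goes below the lower bound that Proposition~\ref{prop:lower} imposes on uniform splits.

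\section{Conclusions}

When a fixed fraction of the nodes is labeled uniformly at random, GNNs with Lipschitz filters have a worst-case generalization gap of order $n^{-1/2}$ on data manifolds. This holds in every dimension and without a limit on bandwidth or filter order. On general graphs with inputs of bounded energy, the uniform gap has worst-case order $\sqrt{\log n/n}$.

The analysis has three limitations. The exponent $\kappa$ is not optimized and decreases quickly with depth, so the explicit bound of Theorem~\ref{thm:any} may be smaller at moderate $n$. Both theorems hold for all $p$ and $q$, but we have not shown that $\tau$ is optimal when $\min(p,q)=o(n)$. Finally, the results control the gap and do not guarantee that training reaches a small loss.

\appendices

\section{Auxiliary Results for Theorem~\ref{thm:any}}

In this appendix the graph, input, labels and blocks are arbitrary and fixed. All constants are absolute.

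\begin{lemma}\label{lem:conc}
For $f\in\R^n$ and $t>0$, we have $\mathbb P(|Z(f)|>\tau t|f|_\cB)\le2e^{-t^2}$. For every split, $|Z(f)|\le\tau\sqrt n\,\|f\|$.
\end{lemma}

\begin{proof}
Let $g=f-\bar f$ and $\xi_i=\mathbf 1\{i\in\cT\}$. Since $Z(\bar f)=0$ and $\sum_ig_i=0$,
\[
Z(f)=-\Big(\frac1p+\frac1q\Big)\sum_ig_i(\xi_i-\nu).
\]
The $\xi_i$ are negatively associated \cite{jp}. In particular, $\E\prod_ih_i(\xi_i)\le\prod_i\E h_i(\xi_i)$ for nonnegative $h_i$ that are all nondecreasing or all nonincreasing. Separate the positive and negative $g_i$ by Cauchy--Schwarz, and apply this inequality and Hoeffding's lemma to each part. For real $x$ this gives
\[
\E\exp\Big(x\sum_ig_i(\xi_i-\nu)\Big)\le\exp\Big(\frac{x^2}4\sum_ig_i^2\Big).
\]
As $\sum_ig_i^2=n|f|_\cB^2$, Chernoff's method gives the first claim. The second follows from $|Z(f)|\le(1/p+1/q)\,n\|f\|_1$.
\end{proof}

\begin{lemma}\label{lem:net}
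For each $k\ge0$ there is a map $\pi_k$ from the admissible class to itself with at most $\exp(CAP2^k)$ values, such that the responses $H_\ell$ of $\cW$ and $H'_\ell$ of $\pi_k\cW$ satisfy
\[
\|H_\ell(\lambda)-H'_\ell(\lambda)\|_{\rm op}\le4\,\omega\big(2^{-k}(1+\lambda)\big)\qquad\text{for all }\ell\text{ and }\lambda\ge0 .
\]
\end{lemma}

\begin{proof}
View $\cW$ as an $A$-Lipschitz curve in the unit ball of a $P$-dimensional space, normed by the maximum of the operator norms. For $0\le j\le k$ put $\epsilon_j=2^{-3(k-j)/4}$. The band $2^j\le1+\lambda<2^{j+1}$ has length $2^j$. Place on it a grid of spacing $\epsilon_j/A$, starting at its left endpoint. Round the value of $\cW$ at each grid point to a nearest element of a fixed maximal $\epsilon_j$-separated subset of the ball.

By volume comparison, the first rounded value has at most $(3/\epsilon_j)^P$ possibilities. Consecutive rounded values are within $3\epsilon_j$ of each other, so each later one has at most $7^P$. The logarithm of the number of possible lists over all these bands is thus at most
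\[
CAP\sum_{j\le k}2^j/\epsilon_j=CAP\,2^k\sum_{j\le k}2^{-(k-j)/4}\le C'AP2^k .
\]
Choose one admissible representative for each list that occurs. This defines $\pi_k$. Two curves with the same list differ by at most $4\epsilon_j$ on band $j\le k$, and there $\epsilon_j\le\omega(2^{-k}(1+\lambda))$. On higher bands they differ by at most $2$, and there $\omega(2^{-k}(1+\lambda))=1$.
\end{proof}

\begin{lemma}\label{lem:chain}
Under Assumptions~\ref{as:filter}--\ref{as:lip}, with probability at least $1-\delta/2$, inequality \eqref{eq:chain} holds for all admissible $\cW$ and all $0\le k_0\le k_1$.
\end{lemma}

\begin{proof}
Let $X'_\ell$ be the features of $\pi_k\cW$. By \eqref{eq:mult},
\[
\|X_\ell-X'_\ell\|\le\|(H_\ell-H'_\ell)(L)X_{\ell-1}\|+\|X_{\ell-1}-X'_{\ell-1}\| .
\]
Write $l^{(k)}=l_{\pi_k\cW}$. Summing over layers and using Lemma~\ref{lem:net} gives $\|l_\cW-l^{(k)}\|\le e_k(\cW)$.

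As $\cW$ varies, the signals $l^{(k)}$ and $l^{(k+1)}-l^{(k)}$ take at most $2\exp(3CAP2^k)$ values. By Lemma~\ref{lem:conc}, each such value $f$ violates $|Z(f)|\le\tau t_k|f|_\cB$ with probability at most $\delta\exp(-C_0^2AP2^k)$. For $C_0$ large, these probabilities sum to at most $\delta/2$ over all $k$ and $f$. Outside this event, decompose
\[
l_\cW=l^{(k_0)}+\sum_{k=k_0}^{k_1-1}\big(l^{(k+1)}-l^{(k)}\big)+\big(l_\cW-l^{(k_1)}\big).
\]
The first term contributes at most $\tau t_{k_0}(v_\cW+e_{k_0})$ to the gap, and the $k$th increment at most $\tau t_k(e_k+e_{k+1})$. The last term contributes at most $\tau\sqrt n\,e_{k_1}$ by Lemma~\ref{lem:conc}. Since $t_k$ increases with $k$, \eqref{eq:chain} follows.
\end{proof}

\section{Auxiliary Results for Theorem~\ref{thm:main}}

\subsection{Standard facts}

Let $\dist$ be the geodesic distance and $B(u,t)$ a geodesic ball. By compactness, $|u-u'|\le\dist(u,u')\le C|u-u'|$, and balls of radius $t\le2$ have volume and $\mu$-measure comparable to $t^d$. We use three facts about $\cM$, for $1<r<\infty$.
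\begin{itemize}
\item[(F1)] On every geodesic ball $B$ of radius $t$, $\int_B|\varphi-\varphi_B|^r\le Ct^r\int_B|\grad\varphi|^r$, where $\varphi_B$ is the mean of $\varphi$ on $B$ \cite{sc}.
\item[(F2)] If $\varphi$ has mean zero and $1/r-1/d\le1/2$, then $\|\varphi\|_{L^2}\le C\|\grad\varphi\|_{L^r}$ \cite{sc}.
\item[(F3)] For a vector field $Y$, let $\mathcal GY$ be the mean-zero weak solution of $\Delta\varphi=\operatorname{div}Y$. Then $\|\grad\mathcal GY\|_{L^r}\le C\|Y\|_{L^r}$ \cite{scott}.
\end{itemize}
Until Lemma~\ref{lem:comp}, constants depend only on $\cM$, $\mu$ and the exponent $r$.

\subsection{Lemmas}

\begin{lemma}\label{lem:geom}
Under \textbf{Setup}, with probability at least $1-\delta/2$, we have $\max_i|(LX)_i|\le C$ and, for all $u\in\cM$ and $k\ge1$,
\begin{equation}\label{eq:counts}
\#\{i:u_i\in B(u,\sigma/2)\}\ge C^{-1}n\sigma^d,\qquad\#\{i:u_i\in B(u,k\sigma)\}\le Ck^dn\sigma^d .
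\end{equation}
\end{lemma}

\begin{proof}
Take a $\sigma/4$-net of $\cM$ with at most $C\sigma^{-d}\le Cn$ points. Consider the balls of radii $\sigma/4$ and $2\sigma$ about them. By Chernoff's bound, all their counts are within a factor $2$ of their means, except with probability $Cn\exp(-n\sigma^d/C)\le\delta/4$. This gives \eqref{eq:counts} for $k=1$. A ball of radius $k\sigma$ is covered by $Ck^d$ balls of radius $\sigma$, which gives the general case.

Given $u_i=u$, the vector $n(LX)_i$ is a sum of $n-1$ independent copies of
\[
\zeta=\sigma^{-d-2}e^{-|u-u'|^2/2\sigma^2}(u-u'),\qquad u'\sim\mu .
\]
We have $|\zeta|\le C\sigma^{-d-1}$ and $\E|\zeta|^2\le C\sigma^{-d-2}$.

To bound the mean, write $\cM$ near $u$ as a graph over a ball of fixed radius in its tangent space. Then $u'-u=x+\cO(|x|^2)$ and $|x|^2\le|u'-u|^2\le|x|^2+C|x|^4$. The density of $x$ is a constant plus $\cO(|x|)$. The leading term of $\E\zeta$ is odd in $x$ and integrates to zero. The remainder is at most
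\[
C\sigma^{-d-2}\int_{\R^d}e^{-|x|^2/2\sigma^2}\big(|x|^2+\sigma^{-2}|x|^5\big)\,dx\le C .
\]
Points outside this neighborhood contribute at most $C\sigma^{-d-2}e^{-1/(C\sigma^2)}\le C'$. Bernstein's inequality and a union bound now give, with probability at least $1-\delta/4$,
\[
\max_i|(LX)_i|\le C+C\sqrt{\frac{\log(n/\delta)}{n\sigma^{d+2}}}+C\,\frac{\log(n/\delta)}{n\sigma^{d+1}}\le C'.\qedhere
\]
\end{proof}

The rest of this appendix is deterministic, on the event of Lemma~\ref{lem:geom}.

\begin{lemma}\label{lem:cells}
There are at most $C\sigma^{-d}$ cells, each of Euclidean diameter at most $4\sigma$. If $\hat f$ averages $f$ over cells, then $\|f-\hat f\|^2\le C\sigma^2\cE(f)$.
\end{lemma}

\begin{proof}
By maximality, each node is within $2\sigma$ of its center. Each cell $\mathcal C$ contains all nodes within $\sigma$ of its center, so $|\mathcal C|\ge n\sigma^d/C$. This bounds the number of cells, and gives $1/|\mathcal C|\le C\sigma^2w_{ij}$ for $i,j\in\mathcal C$. The last claim follows from
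$\|f-\hat f\|^2=\frac1{2n}\sum_{\mathcal C}|\mathcal C|^{-1}\sum_{i,j\in\mathcal C}|f_i-f_j|^2$.
\end{proof}

An \emph{edge field} is a real array $a=(a_{ij})_{i,j\in\cV}$. Define
\[
m_{ij}=\frac{\sigma^2w_{ij}}{2n},\qquad\|a\|_r^r=\sum_{i,j}m_{ij}|a_{ij}|^r,\qquad(\nabla f)_{ij}=\frac{f_i-f_j}\sigma .
\]
Adjoints refer to the weighted inner products on nodes and edges, so $L=\nabla^*\nabla$ and $\|\nabla f\|_2^2=\cE(f)$. Summing \eqref{eq:counts} over shells gives
\begin{equation}\label{eq:deg}
\sum_jm_{ij}\le\frac Cn,\qquad\text{and hence}\qquad\|\nabla f\|_r\le\frac C\sigma\|f\|_r,\qquad\|L\|_{\rm op}\le\frac C{\sigma^2}.
\end{equation}
The next lemma reconstructs a signal from its gradient, as a small local part plus a regular part.

\begin{lemma}\label{lem:recon}
There are linear maps $U$ and $\cK$ from edge fields to signals such that $f-(U+\cK)\nabla f$ is constant for every $f\in\R^n$. For $1<r<\infty$ they satisfy
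\[
\|Ua\|_r\le C\sigma\|a\|_r,\qquad\|\nabla\cK a\|_r\le C\|a\|_r .
\]
If $1/r-1/d\le1/2$, then also $\|\cK a\|_2\le C\|a\|_r$.
\end{lemma}

\begin{proof}
Write $N=n\sigma^d$ and $B_i=B(u_i,\sigma)$. Define the partition of unity
\[
\psi_i(u)=\frac{(1-\dist(u,u_i)/\sigma)_+}{\sum_j(1-\dist(u,u_j)/\sigma)_+}.
\]
By \eqref{eq:counts}, $\psi_i\le CN^{-1}\mathbf 1_{B_i}$ and $|\grad\psi_i|\le C(N\sigma)^{-1}\mathbf 1_{B_i}$ almost everywhere. Let $(S\varphi)_i$ be the mean of $\varphi$ on $B_i$, and set
\[
(Ua)_i=\sigma\sum_ja_{ij}(S\psi_j)_i,\qquad Va=\sigma\sum_{i,j}a_{ij}\psi_j\grad\psi_i,\qquad\cK=S\mathcal GV .
\]
For $\varphi=\sum_if_i\psi_i$ we have $U\nabla f=f-S\varphi$ and $V\nabla f=\grad\varphi$. Since $\mathcal G\grad\varphi-\varphi$ is constant, the first claim follows.

If $B_i$ meets $B_j$, then $m_{ij}\ge(CnN)^{-1}$. The numbers $(S\psi_j)_i$ sum to one over $j$, are at most $C/N$, and vanish unless $B_i$ meets $B_j$. Jensen's inequality therefore gives the bound on $U$.

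At most $CN^2$ terms of $Va$ are nonzero at a given point, and each is at most $CN^{-2}|a_{ij}|$. So $|Va|^r\le CN^{-2}\sum_{i,j}|a_{ij}|^r\mathbf 1_{B_i\cap B_j}$. Integrating gives $\|Va\|_{L^r}\le C\|a\|_r$.

By (F2) and (F3), the bounds on $\cK$ will follow from
\[
\|S\varphi\|_2\le C\|\varphi\|_{L^2},\qquad\|\nabla S\varphi\|_r\le C\|\grad\varphi\|_{L^r}.
\]
The first follows from Jensen's inequality and \eqref{eq:counts}. For the second, assign to a pair $(i,j)$ the integer $k=1+\lceil\dist(u_i,u_j)/\sigma\rceil$. Both $B_i$ and $B_j$ lie in $B(u_i,k\sigma)$, so (F1) and \eqref{eq:weights} give
\[
|(\nabla S\varphi)_{ij}|^r\le Ck^r\sigma^{-d}\int_{B(u_i,k\sigma)}|\grad\varphi|^r,\qquad m_{ij}\le\frac{Ce^{-k^2/C}}{nN}.
\]
For each $k$, a point of $\cM$ lies in this ball for at most $Ck^{2d}N^2$ pairs. Hence
\[
\|\nabla S\varphi\|_r^r\le C\sum_{k\ge1}k^{r+2d}e^{-k^2/C}\,\|\grad\varphi\|_{L^r}^r\le C'\|\grad\varphi\|_{L^r}^r .\qedhere
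\]
\end{proof}

\begin{lemma}[Higher integrability]\label{lem:meyers}
There is $r=r(\cM,\mu)>2$ such that every $f\in\R^n$ has a decomposition $\nabla f=a+b$ with
\[
\|a\|_r\le C\|Lf\|,\qquad\|b\|_2\le C\sigma\|Lf\| .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:recon} and \eqref{eq:deg}, $Q=\nabla(U+\cK)$ is a projection onto the space of gradients. Its operator norms for the exponents $4/3$, $2$ and $4$ are at most $C$. Thus $\Omega=Q-Q^*$ has norm at most some constant $C_1\ge1$ for the exponents $2$ and $4$. Let $\Gamma$ be the orthogonal projection onto gradients. From $\Gamma Q=Q$ and $\Gamma Q^*=(Q\Gamma)^*=\Gamma$ we obtain
\[
\Gamma(I+\Omega)=Q .
\]
Put $\epsilon=(1+C_1^2)^{-1}$ and $T=I-\epsilon(I+\Omega)$. As $\Omega$ is skew-adjoint,
\[
\|T\|_{2\to2}^2\le(1-\epsilon)^2+\epsilon^2C_1^2=1-\epsilon,\qquad\|T\|_{4\to4}\le1+C_1 .
\]
By Riesz--Thorin interpolation, $\|T\|_{r\to r}\le1-\epsilon/4$ for all $r>2$ close enough to $2$, in terms of $C_1$ only. Fix such an $r$ with $1/2-1/r\le1/d$. Then $\Gamma=\epsilon Q\sum_{k\ge0}T^k$ satisfies $\|\Gamma\|_{r\to r}\le C$.

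Given an edge field $h$, write $\Gamma h=\nabla g$. Since $Lf$ is orthogonal to constants,
\[
\langle\nabla f,h\rangle=\langle\nabla f,\nabla g\rangle=\langle Lf,g\rangle=\langle Lf,(U+\cK)\Gamma h\rangle .
\]
So $\nabla f=a+b$ with $a=\Gamma\cK^*Lf$ and $b=\Gamma U^*Lf$. The bound on $b$ follows from the bound on $U$. The conjugate exponent $r'$ satisfies $1/r'-1/d\le1/2$. Hence $\|\cK^*\|_{2\to r}=\|\cK\|_{r'\to2}\le C$, which bounds $a$.
\end{proof}

\begin{lemma}\label{lem:resolvent}
For $r\ge2$, $t>0$ and any edge field $a$, the signal $z=t(I+tL)^{-1}\nabla^*a$ satisfies $\|z\|_r\le C\sqrt t\,\|a\|_r$.
\end{lemma}

\begin{proof}
Let $g=|z|^{r-2}z$. Then $(\nabla g)_{ij}=\beta_{ij}(\nabla z)_{ij}$ with $0\le\beta_{ij}\le(r-1)\max(|z_i|,|z_j|)^{r-2}$. Pair the equation $z=t\nabla^*(a-\nabla z)$ with $g$. Using $(a-x)x\le a^2/4$, then H\"older's inequality and \eqref{eq:deg}, we get
\[
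\|z\|_r^r=t\sum_{i,j}m_{ij}\beta_{ij}\big(a_{ij}-(\nabla z)_{ij}\big)(\nabla z)_{ij}\le\frac t4\sum_{i,j}m_{ij}\beta_{ij}a_{ij}^2\le Ct\,\|z\|_r^{r-2}\|a\|_r^2 .\qedhere
\]
\end{proof}

We measure smoothness with the high-pass filter $D_t=I-(I+tL)^{-1}=t(I+tL)^{-1}\nabla^*\nabla$. For $1<s\le5/4$, put
\[
[f]_s=\|f\|+\sup_{0<t\le1}t^{-s/2}\|D_tf\| .
\]
For $j\ge1$ and $t=2^{-j}$, the response $t\lambda/(1+t\lambda)$ is at least $1/3$ on the band $2^j\le1+\lambda<2^{j+1}$. Therefore
\begin{equation}\label{eq:bands}
\|f_{[j]}\|\le3\cdot2^{-js/2}[f]_s\quad(j\ge0),\qquad\cE(f)\le C_s[f]_s^2 .
\end{equation}
With $r$ from Lemma~\ref{lem:meyers}, define $\theta\in(0,1)$ by $1/2=\theta+(1-\theta)/r$.

\begin{lemma}[Activations keep smoothness above order one]\label{lem:comp}
Let $\rho$ be an activation as in Assumptions~\ref{as:lip}--\ref{as:act}. Let $1<s\le5/4$ and $s'=1+\theta(s-1)^2$. If $f\in\R^n$ and $[f]_s\le M$, then $[\rho(f)]_{s'}\le C$, where $C$ depends only on $\cM,\mu,\rho,s$ and $M$.
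\end{lemma}

\begin{proof}
Clearly $\|\rho(f)\|\le M$. We first bound $\|D_t\rho(f)\|$ for $\sigma^2\le t\le1$.

\emph{Step 1: an estimate for the exponent $1$.} The matrix $J=(I+tL)^{-1}=\int_0^\infty e^{-x}e^{-xtL}dx$ is symmetric and stochastic. Let $\rho'$ be the derivative of $\rho$, or a subgradient in the convex case, so that $|\rho'|\le1$. Then
\[
D_t\rho(f)=\rho'(f)D_tf-\chi,\qquad\chi_i=\sum_jJ_{ij}\big(\rho(f_j)-\rho(f_i)-\rho'(f_i)(f_j-f_i)\big).
\]
If $\rho'$ is Lipschitz, then
\[
\|\chi\|_1\le\frac C{2n}\sum_{i,j}J_{ij}(f_i-f_j)^2=C\langle f,D_tf\rangle\le Ct\,\cE(f).
\]
If $\rho$ is convex, then $\chi\ge0$. Since $D_t\rho(f)$ has mean zero, $\|\chi\|_1$ equals the mean of $\rho'(f)D_tf$, which is at most $\|D_tf\|$. In both cases, using \eqref{eq:bands} and $t\le t^{s/2}$,
\begin{equation}\label{eq:L1}
\|D_t\rho(f)\|_1\le Ct^{s/2}.
\end{equation}

\emph{Step 2: an estimate for the exponent $r$.} Put $\Lambda=t^{-\theta(s-1)}\in[1,\sigma^{-2}]$ and $\eta=\Lambda^{-(s-1)/2}$. Note that $\sqrt\Lambda\,\eta=\Lambda^{1-s/2}\ge1$. For $f^{\rm lo}=\sum_{2^j\le\Lambda}f_{[j]}$, \eqref{eq:bands} gives
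\[
\|Lf^{\rm lo}\|\le C\sqrt\Lambda\,\eta,\qquad\|\nabla(f-f^{\rm lo})\|_2\le C\eta .
\]
Apply Lemma~\ref{lem:meyers} to $f^{\rm lo}$ and use $\sigma\sqrt\Lambda\le1$. This gives $\nabla f=a+b$ with $\|a\|_r\le C\sqrt\Lambda\,\eta$ and $\|b\|_2\le C\eta$. Each entry of $\nabla\rho(f)$ is the corresponding entry of $\nabla f$ times a number in $[-1,1]$. So $\nabla\rho(f)$ has a decomposition with the same bounds. By Lemma~\ref{lem:resolvent}, the signal $g=t^{-1/2}D_t\rho(f)$ splits as
\[
g=g'+g'',\qquad\|g'\|_r\le C\sqrt\Lambda\,\eta,\qquad\|g''\|\le C\eta .
\]

\emph{Step 3: interpolation.} At every node, $|g|\le\min(|g|,|g'|)+|g''|$. By \eqref{eq:L1}, $\|g\|_1^\theta\le C\Lambda^{-1/2}$. H\"older's inequality then gives
\[
\|g\|\le\|g\|_1^\theta\,\|g'\|_r^{1-\theta}+\|g''\|\le C\Lambda^{-1/2}\big(\sqrt\Lambda\,\eta\big)^{1-\theta}+C\eta\le C\eta .
\]
Thus $\|D_t\rho(f)\|\le C\sqrt t\,\eta=Ct^{s'/2}$.

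Finally, let $t<\sigma^2$. Comparing frequency responses and using $\|L\|_{\rm op}\le C\sigma^{-2}$, we get
\[
\|D_t\rho(f)\|\le Ct\sigma^{-2}\|D_{\sigma^2}\rho(f)\|\le Ct\sigma^{s'-2}\le Ct^{s'/2}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:reg}
Under the hypotheses of Theorem~\ref{thm:main} and on the event of Lemma~\ref{lem:geom}, there is $s=s(\cM,\mu,\mathscr L)\in(1,5/4]$ such that
\[
\|(X_\ell)_{[j]}\|\le C2^{-js/2}
\]
for all admissible $\cW$, all $0\le\ell\le\mathscr L$ and all $j\ge0$. The constant depends only on $\cM$, $\mu$, the depth, the widths and the activations.
\end{proposition}

\begin{proof}
Set $s_0=5/4$ and $s_\ell=1+\theta(s_{\ell-1}-1)^2$. This sequence is decreasing and stays above $1$. Since $\cM$ is bounded and $\|D_tX\|\le t\|LX\|\le Ct$, we have $[X]_{s_0}\le C$. A filter commutes with $D_t$ and is a contraction, so it does not increase any of the norms $[\,\cdot\,]_{s_\ell}$. Applying Lemma~\ref{lem:comp} to each column, layer by layer, gives $[X_\ell]_{s_\ell}\le C$ uniformly in $\cW$. Take $s=s_{\mathscr L}$ and use \eqref{eq:bands}.
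\end{proof}

\end{document}
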